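# Smoothed Matrix Completion from Arbitrary Highly Connected Sampling Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study exact matrix completion when the observed locations are chosen with knowledge of the matrix. An adversary picks a sampling set and two factor matrices with $r$ columns and rows of norm at most 1. The factor entries then receive independent uniform perturbations of magnitude $\delta$, on a sufficiently fine finite grid. Given $r$, $\delta$ and noiseless observations of the perturbed $m\times n$ product, a polynomial-time algorithm recovers it exactly with high probability, provided that the bipartite graph of observed locations is $k$-connected for some $k=\mathrm{poly}(r,1/\delta,\log(m+n))$. The graph needs no randomness, regularity, expansion or fully observed blocks. More generally, the factor rows may be independent bounded grid vectors with unknown and unrelated distributions, as long as none concentrates near a hyperplane. The main tool is a semidefinite program derived from a strengthening of the isomeric condition of Liu, Liu and Yuan.

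## 1 Introduction

The entries of a data matrix seldom go missing for reasons unrelated to the data. Users rate the films they expect to like, and patients receive the treatments that suit them. The latent factors that determine the values thus also influence which values are seen. This leads to the following problem.

**Problem 1.1.** Let $L_0\in\mathbb R^{m\times n}$ have rank $r$, and let $\Omega$ be a set of observed locations that may be strongly related to $L_0$. Which properties of $\Omega$ allow $L_0$ to be restored exactly in polynomial time?

For uniform sampling and incoherent matrices, nuclear norm minimization succeeds [1], and its sample complexity is now known to be optimal [2, 3]. Liu, Liu and Yuan [4] proposed to replace these hypotheses by the *isomeric condition*, which asks that the sampled submatrices lose no rank. They showed that it makes the exact solutions critical points of two bilinear programs. Their later guarantee of global recovery requires a relative condition number above $0.75$, which roughly means observing three quarters of the information in $L_0$ [5].

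Other efficient methods impose other restrictions. The exact guarantees in [6, 7] need a nearly regular graph with very strong expansion. Semi-random models [8] require $\Omega$ to contain a uniform sample. Agarwal et al. [9] allow general dependence on the latent factors, but need fully observed submatrices.

The theory of identifiability reaches further [10, 11]. In particular, Garamvölgyi, Jackson, Jordán and Villányi [12] proved that vertex connectivity above a threshold depending only on $r$ determines a generic matrix uniquely. That theorem supplies no efficient algorithm, and worst-case completion is computationally hard under standard assumptions, even for incoherent matrices [13].

We show that connectivity also suffices for efficient recovery, once the factors are slightly perturbed in the sense of smoothed analysis [14]. The contributions are as follows.

- We recover smoothed matrices exactly from every $\mathrm{poly}(r,1/\delta,\log(m+n))$-connected sampling set. The set may depend arbitrarily on the unperturbed factors, though not on the perturbation.
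- In the same model, we show that a nearly linear number of samples from any distribution on the locations suffices to predict most entries, as measured by that distribution, without error.
- We strengthen the isomeric condition and turn it into a semidefinite program that approximates the column space without minimizing a surrogate of the rank.

## 2 Notations

Write $L_0=U_0V_0^T$, where both factors have $r$ columns. The rows and columns of $L_0$ are the $N=m+n$ *vertices* of a bipartite graph with edge set $\Omega$. Vertex $i$ carries the corresponding factor row $z_i\in\mathbb R^r$, so that $[L_0]_{ij}=z_i^Tz_j$. Put $\ell=\lceil\log_2N\rceil+1$. A graph is *$k$-connected* if it has more than $k$ vertices and stays connected after any $k-1$ of them are removed.

A vertex set is *solved* if we hold $M^Tz_i$ for its rows and $M^{-1}z_j$ for its columns, for one unknown invertible matrix $M$, called the *gauge*. The corresponding submatrix of $L_0$ is then known.

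Consider a bipartite graph with positive degrees $d_a$. The *volume* of a set is the sum of its degrees. Averages and $L^2$ norms over either side use probability weights proportional to $d_a$. For matrices and operators, $\|\cdot\|$ is the operator norm. For matrix-valued functions, it is the $L^2$ norm of the Frobenius norm.

Matrices $W_e$ on the edges define a *kernel*, namely the operator
$$(Wg)_a=\frac1{d_a}\sum_{e=(a,b)}W_eg_b,$$
which maps functions on the column side to functions on the row side. Its norm is that of the block matrix $[W_e/\sqrt{d_ad_b}]$. The kernel with $W_e=1$ is denoted by $P$ and its adjoint by $P^*$; both act entrywise. The *gap* of the graph is one minus the second singular value of $P$. Thus
$$\|h-\operatorname{avg}h\|\le\|h-PP^*h\|/\mathrm{gap}.\tag{1}$$

## 3 Spread Factors and Matrix Completion

### 3.1 Definitions

Throughout, $p=c_0\ell^{-28}$, where $c_0>0$ is an absolute constant fixed in Section 6.

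**Definition 3.1 ($\sigma$-spread).** A random vector $z\in\mathbb R^r$ is *$\sigma$-spread* if $\|z\|\le1$ and $\Pr(|\theta^Tz|<\sigma)\le p$ for every unit vector $\theta$.

**Definition 3.2 (Spread model).** The vectors $z_i$ are independent and $\sigma$-spread, and their coordinates are multiples of $2^{-B}$. The algorithm knows $r$, $\sigma$ and $B$, but not the distributions.

The $N$ distributions need not share a mean or a covariance, and they may be chosen together with $\Omega$. For example, each vertex may have a hidden type, with $\Omega$ an arbitrary function of all the types. It suffices that the factors be independent and spread given the types.

The next notion lets us reuse parts of the matrix that are already solved.

**Definition 3.3 (Grouped graph).** A *grouped graph* is a set of observed edges whose endpoints are partitioned into row nodes and column nodes, subject to three conditions.

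1. On each side, either all nodes are *singletons* (single vertices) or all nodes are *groups*.
2. Each vertex of a group lies on exactly one of these edges.
3. Any two nodes are joined by at most one edge.

The algorithm is given the linear dependencies among the vectors $z_i$ within each group. Degrees, volumes and the gap refer to the graph on the nodes.

### 3.2 Results

Put $\kappa=r\ell/\sigma$.

**Theorem 3.1.** There are an absolute constant $C$ and a randomized algorithm, running in time $\mathrm{poly}(N,B)$, with the following property. Fix any $\Omega$, let $L_0$ follow the spread model, and put $k=\lceil\kappa^C\rceil$. With probability at least $1-N^{-10}$, the algorithm exactly recovers the submatrix of $L_0$ on the vertex set of every $k$-connected subgraph of $\Omega$. In particular, if $\Omega$ is $k$-connected, it recovers $L_0$.

Some connectivity is necessary. Suppose that fewer than $r$ vertices separate $\Omega$, where $m,n\ge r$. Choose nonzero vectors $a$ and $b$ orthogonal, respectively, to the row vectors and the column vectors in the separator. Apply the gauge $I+tab^T$, with small $t\ne0$, on one side of the separator only. This preserves all observations but, for generic factors, changes an entry across the separator.

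**Corollary 3.1 (Smoothed matrices).** Fix $\Omega$ and arbitrary vectors $\bar z_i\in2^{-B}\mathbb Z^r$ of norm at most 1. Let $\delta\in[2^{-B}/p,\,1]$ be a multiple of $2^{-B}$. Obtain each $z_i$ by adding to $\bar z_i$ an independent uniform grid point of $[-\delta,\delta]^r$. Then the conclusion of Theorem 3.1 holds with $k=\lceil(r\ell/\delta)^{C'}\rceil$, for an absolute constant $C'$.

Nuclear norm minimization has no such guarantee. Take a rank-one matrix with four equally sized constant blocks proportional to $\begin{pmatrix}1&2\\2&4\end{pmatrix}$, and hide the last block. Dividing that block by four lowers the nuclear norm in the ratio $4:5$. The decrease persists under small perturbations of the factors.

**Corollary 3.2 (Arbitrary sampling distributions).** Let $L_0$ follow the spread model, and let $\nu$ be any fixed distribution on the locations, possibly related to the distributions of the factors. Observe $T$ independent draws from $\nu$. With $k$ as in Theorem 3.1, the entry at a further independent draw is observed or exactly recovered with probability at least $1-2kN/(T+1)-N^{-10}$.

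The core of Theorem 3.1 is the following case, in which the gap may tend to zero.

**Theorem 3.2.** There is an absolute constant $C_1$ such that the following holds in the spread model. Fix a grouped graph with minimum degree at least $d=\lceil\kappa^{C_1}\rceil$ and gap at least $2^{-11}\ell^{-2}$. Its vertex set can be solved in time $\mathrm{poly}(N,B)$ with probability at least $1-N^{-13}$.

## 4 The Method

The isomeric condition says that, for each column, the observed rows of $U_0$ have a left inverse. We use a stronger property. The *dual vectors*
$$z_i^\circ=(\mathbb E\,z_iz_i^T)^{-1}z_i$$
satisfy $\mathbb E\,z_i^\circ z_i^T=I$, whatever the distribution of $z_i$. Hence one family of vectors gives approximate left inverses for all columns at once, and continues to do so under smooth reweighting. The same is true on the other side.

Give column $j$ the weight $g_j=\theta^Tz_j^\circ$. The average of $g_j[L_0]_{ij}$ over the observed entries of row $i$ is then close to $f_i=\theta^Tz_i$. This relation survives multiplying the weights by any function of the form $P^*\psi$. Our key observation is the converse: on a graph with a gap, *every* pair $(f,g)$ with bounded weights and this property has $f$ close to the column space of $L_0$. The property is convex and can be checked from the data, although the dual vectors are unknown.

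We split the nodes into three layers. The first yields an approximate factorization through the semidefinite program (3) below. The second identifies nodes at which the approximation is uniformly accurate. On the third, a local iteration converges to the exact solution. Connectivity then allows the solved pieces to be merged.

Several ingredients are standard: expander decomposition [15], small-ball estimates [16], edge reweighting in operator norm [8], initialization followed by local refinement [17], and the treatment of solved pieces as rigid bodies, which comes from rigidity theory (see [10, 12]). To our knowledge, program (3) and Lemma 6.7 are new.

## 5 Conclusion and Future Work

After a small perturbation of the factors, high vertex connectivity makes exact completion tractable, however the sampling set is related to the unperturbed matrix. The result has three limitations. The exponent $C$ is large and has not been optimized. The observations must be noiseless. Finally, the required connectivity grows polynomially in $1/\sigma$, and we do not know whether that dependence can be confined to the running time.

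## 6 Mathematical Proofs

Set
$$\lambda=2^{-12}\ell^{-2},\quad\gamma=\frac{\lambda^2}{200},\quad\mu=\frac{\gamma^3}{128\ell^2},\quad p=\Big(\frac{\mu}{10}\Big)^2,\quad\varepsilon=d^{-1/2}.$$
We write $x\lesssim y$, or $x=O_*(y)$, if $\|x\|\le\kappa^cy$ for an absolute constant $c$ independent of $C_1$. The constant $C_1$ is chosen last. Each $O_*(\sqrt\varepsilon)$ quantity below is therefore smaller than any prescribed fixed power of $1/\kappa$. The thresholds used by the algorithm are the bounds of this form that the proofs supply.

We may assume $d\le N$, since otherwise the theorems are vacuous. "With high probability" (w.h.p.) means with probability at least $1-N^{-20}$.

Besides Chernoff bounds, we use two standard facts.

- **Cheeger's inequality** [18]. In a graph with gap $g$, every cut has at least $g/2$ times as many edges as the smaller of the two volumes. A cut with at most $\sqrt{2g}$ times that volume can be found in polynomial time.
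- **Matrix Bernstein** [19]. Let $Y_t$ be independent centered matrices of dimensions $N^{O(1)}$. Suppose $\|Y_t\|\le R$ and that $\sum\mathbb EY_tY_t^T$ and $\sum\mathbb EY_t^TY_t$ have norm at most $v$. Then $\|\sum Y_t\|=O(\sqrt{v\ell}+R\ell)$, except with any prescribed inverse-polynomial probability.

### 6.1 Basic Lemmas

The first lemma is the usual expander decomposition.

**Lemma 6.1.** Let $G$ be a simple bipartite graph on at most $N$ nodes.

1. Given weights $w_a\ge d_a$ and $0<\beta<1$, one can delete at most $\beta\sum w_a$ edges in polynomial time so that every component with an edge has gap at least $\beta^2/(32\ell^2)$ and degrees at least $\beta w_a/2$.
2. Suppose $G$ has gap at least $\lambda$ and at most $\beta\operatorname{vol}(G)$ edges are deleted. Measure volumes in $G$. The resulting components of volume at most $\operatorname{vol}(G)/2$ have total volume at most $(4\beta/\lambda)\operatorname{vol}(G)$.

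*Proof.* Repeatedly delete the edges at any node of positive degree below $\beta w_a/2$, and delete a Cheeger cut in any component whose gap is too small. The first operation removes at most $\beta\sum w_a/2$ edges. For the second, charge $\beta/(4\ell)$ to each edge end on the smaller side. An end is charged at most $2\ell$ times, because the volume of its component at least halves each time. This proves part 1.

In part 2, each such component has at least $\lambda/2$ times its volume in deleted boundary edges. Every edge is counted at most twice. ∎

The next lemma supplies all the operator estimates that we need.

**Lemma 6.2.** Fix a simple bipartite graph with minimum degree $\gtrsim d$. Let $\Delta_a$ on the row nodes, or $W_e$ on the edges, be independent centered matrices with dimensions and norms $\lesssim1$. Then, w.h.p., $\|P^*\Delta P\|\lesssim\varepsilon$ and $\|W\|\lesssim\varepsilon$, respectively. Here $\Delta$ acts by pointwise multiplication. The symmetric statement holds for column nodes.

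*Proof.* Let $c_a^T$ be the rows of the normalized adjacency matrix $[1/\sqrt{d_ad_b}]$. Then $\|c_a\|^2\lesssim1/d$ and $\sum c_ac_a^T\preceq I$. The first operator is $\sum_ac_ac_a^T\otimes\Delta_a$, for which $R,v\lesssim1/d$. The second is a sum of the blocks $W_e/\sqrt{d_ad_b}$, and again $R,v\lesssim1/d$. Apply matrix Bernstein. ∎

Spread vectors remain well conditioned even when a subset is selected adversarially.

**Lemma 6.3.** Consider $t\ge d$ pairs $(\xi_e,\zeta_e)$ of mutually independent vectors. Suppose the $\zeta_e$ are $\sigma$-spread, and the $\xi_e$ are either all $\sigma$-spread or all equal to the scalar 1. Then, w.h.p., every set $E'$ of at least $8pt$ indices and every matrix $A$ of matching size satisfy
$$\operatorname{avg}_{e\in E'}(\xi_e^TA\zeta_e)^2\ge\sigma^4\|A\|^2/8.$$

*Proof.* Fix $A$ with $\|A\|=1$. Testing against a top singular vector gives $\Pr(\|A\zeta_e\|<\sigma)\le p$. Hence $\Pr(|\xi_e^TA\zeta_e|<\sigma^2)\le2p$. This event occurs for more than $4pt$ indices with probability at most $e^{-2pt/3}$.

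Take a union bound over a $\sigma^2/2$-net of the unit sphere in operator norm, of size at most $(5/\sigma^2)^{r^2}$. For every unit $A$, at least half of $E'$ then has $|\xi_e^TA\zeta_e|\ge\sigma^2/2$. ∎

The lemma applies to the edges at each node of a grouped graph, by conditions 2 and 3 of Definition 3.3.

We now give the two kinds of nodes a common notation. For a singleton $a=\{i\}$, put $x_i=1$ and $X_a=z_i^T$. For a group spanning $\mathbb R^r$, the known dependencies provide coordinates $x_i\in\mathbb R^r$ such that $z_i=X_a^Tx_i$, with $X_a$ unknown and invertible. Call the coordinates *normalized* if $\|X_a\|,\|X_a^{-1}\|\lesssim1$ for every group. In all cases,
$$[L_0]_{ij}=x_i^TX_aX_b^Tx_j\qquad(i\in a,\ j\in b).$$
An estimate $\hat X_a$ gives vectors $\hat z_i=\hat X_a^Tx_i$, and its *error* is $\|\hat X_a-X_a\|$. To *regress* $a$ on a set of its edges is to choose $\hat X_a$ minimizing the root mean square (rms) of the residuals $x_i^T\hat X_a\hat z_j-z_i^Tz_j$ on these edges.

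**Lemma 6.4.** Suppose the coordinates are normalized and the conclusion of Lemma 6.3 holds at $a$. Take at least $8pd_a$ edges at $a$ whose opposite endpoints have rms error $\eta\le\kappa^{-c}$, for a suitable absolute $c$. Then regression has a unique solution, with error $\lesssim\eta$. Moreover, any $\hat X_a$ with rms residual $\eta'$ has error $\lesssim\eta+\eta'$.

*Proof.* The rms of $x_i^TAz_j$ is $\gtrsim\|A\|$. Replacing $z_j$ by $\hat z_j$ changes it by $O_*(\eta)\|A\|$, so the lower bound persists. The true $X_a$ has rms residual $\lesssim\eta$. Take $A=\hat X_a-X_a$. ∎

### 6.2 Critical Lemmas

We first establish the strengthened isomeric condition. Since $\mathbb Ez_iz_i^T\succeq\sigma^2I/2$, the dual vectors have norm $\lesssim1$. For a singleton put $x_i^\circ=1$ and $D_a=(z_i^\circ)^T$. For a group put $x_i^\circ=X_az_i^\circ$ and $D_a=X_a^{-T}$. In both cases $z_i^\circ=D_a^Tx_i^\circ$. Define
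$$\Delta_a=D_a^TX_a-I.$$

**Lemma 6.5.** Fix a grouped graph with minimum degree $\gtrsim d$. With high probability, the following hold for all normalized coordinates.

- **(I1)** $\|P^*\Delta P\|\lesssim\varepsilon$ for the row nodes, and $\|P\Delta P^*\|\lesssim\varepsilon$ for the column nodes.
- **(I2)** Each entry of $x_i^\circ x_i^T\otimes x_j^\circ x_j^T-I$ defines a scalar kernel of norm $\lesssim\varepsilon$.
- **(I3)** At every node $a$, the average of $x_i^\circ x_i^T\otimes z_j^\circ z_j^T$ over the edges $ij$ with $i\in a$ is $I+O_*(\varepsilon)$.

*Proof.* For groups, $\Delta_a=0$. For singletons, the matrices $\Delta_a=z_i^\circ z_i^T-I$ are independent and centered. Lemma 6.2 gives (I1).

Suppose first that $X_a=I$ for all groups. The matrices in (I2) are then centered and independent, because each group vertex lies on only one edge. Lemma 6.2 applies again. The terms in (I3) are independent with mean $I$, so matrix Bernstein applies.

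Under a normalized change of coordinates, each entry of a deviation becomes a sum of at most $r^4$ old entries. In (I2) the coefficients are products of an $O_*(1)$ function of $a$ and an $O_*(1)$ function of $b$. In (I3) they depend only on $a$. The bounds are therefore preserved. ∎

Applying (I1) to constant functions gives $\operatorname{avg}D_a^TX_a=I+O_*(\varepsilon)$. By Cauchy–Schwarz,
$$\Sigma:=\operatorname{avg}_{\text{row nodes}}X_a^TX_a\quad\text{satisfies}\quad\|\Sigma\|,\|\Sigma^{-1}\|\lesssim1.\tag{2}$$

The following deterministic lemma is the heart of the argument.

**Lemma 6.6.** Suppose a grouped graph has gap $\gtrsim1$ and normalized coordinates satisfying (I1) and (I2). One can compute in polynomial time estimates on the row nodes with $\|\hat X-XM_0\|\lesssim\varepsilon$, for some $M_0$ with $\|M_0\|,\|M_0^{-1}\|\lesssim1$.

*Proof.* **Estimating a kernel.** Let $\mathcal L$ be the kernel with blocks $X_aX_b^T$. For each position $(\alpha,\beta)$ in a block, choose edge weights $\omega_{ij}=O_*(1)$ minimizing the norm of the kernel
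$$\omega_{ij}x_ix_j^T-e_\alpha e_\beta^T.$$
This is a convex program in known quantities. By (I2), the choice $\omega_{ij}=[x_i^\circ]_\alpha[x_j^\circ]_\beta$ has value $\lesssim\varepsilon$.

Put $\omega_{ij}[L_0]_{ij}$ in position $(\alpha,\beta)$ of a kernel $\hat{\mathcal L}$. Its deviation from $\mathcal L$ in that position is
$$\sum_{c=1}^r(X_ae_c)^T(\omega_{ij}x_ix_j^T-e_\alpha e_\beta^T)(X_be_c).$$
Hence $\|\hat{\mathcal L}-\mathcal L\|\lesssim\varepsilon$.

**The program.** Let $f$ and $g$ be functions on the row and column nodes, with values of the same dimensions as the coordinates $x_i$ on those sides. For scalar functions $\psi$ on the row nodes, define
$$\mathcal B_{f,g}\psi=\hat{\mathcal L}(g\,P^*\psi)-f\,PP^*\psi,$$
where products are pointwise. We seek a random pair $(f,g)$, with expectation denoted by $\mathbf E$, such that
$$\begin{gathered}
\mathbf E\|g_b\|^2\le K\ \text{ for all }b,\qquad
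\mathbf E\|\mathcal B_{f,g}1\|^2\le K\varepsilon^2,\qquad
\mathbf E\,\mathcal B_{f,g}\mathcal B_{f,g}^*\preceq K\varepsilon^2I,\\
R:=\mathbf E\,ff^*\preceq I,\qquad\operatorname{tr}R=r.
\end{gathered}\tag{3}$$
Here $K$ is a fixed power of $\kappa$, and $ff^*$ is the rank-one operator on $L^2$. Since $\mathcal B_{f,g}$ is linear in $(f,g)$, (3) is a semidefinite program in the second-moment matrix of $(f,g)$.

**Feasibility.** Take $f=X\theta$ and $g=D\theta$, with $\theta\in\mathbb R^r$. Then $X_b^Tg_b=(I+\Delta_b^T)\theta$, so
$$\mathcal L(g\,P^*\psi)-f\,PP^*\psi=X\,P\Delta^TP^*(\theta\psi).$$
By (I1), $\|\mathcal B_{f,g}\|\lesssim\varepsilon\|\theta\|$. Now let $\theta$ have second moment $\Sigma^{-1}$. Then $R$ is the orthogonal projection $\Pi$ onto $\{X\theta:\theta\in\mathbb R^r\}$, and (3) holds for a suitable $K$ by (2).

**Accuracy.** Take any feasible pair. Put $y_b=X_b^Tg_b$ and $h=Py$. In this part, errors are measured in the norm $(\mathbf E\|\cdot\|^2)^{1/2}$. Since $\mathcal B_{f,g}1=\hat{\mathcal L}g-f$,
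$$f=Xh+O_*(\varepsilon).\tag{4}$$

Fix a unit vector $\theta$ and use the test function $\phi_a=D_a\theta$. With dots denoting pointwise inner products, the third constraint gives
$$\mathcal B_{f,g}^*\phi=P(g\cdot\hat{\mathcal L}^*\phi)-PP^*(\phi\cdot f)=O_*(\varepsilon).\tag{5}$$

We evaluate the two terms. First, $\mathcal L^*\phi=X(\theta+P^*\Delta^T\theta)$. By (I1), $\hat{\mathcal L}^*\phi$ differs from $X\theta$ by a function of norm $\lesssim\varepsilon$ that does not depend on $(f,g)$. Because $\mathbf E\|g_b\|^2\le K$ at every node, the first term of (5) is $\theta^Th+O_*(\varepsilon)$.

Second, (4) and (I1) give
$$P^*(\phi\cdot f)=\theta^TP^*(I+\Delta)Py+O_*(\varepsilon)=\theta^TP^*h+O_*(\varepsilon).$$

Letting $\theta$ range over a basis, we obtain $h-PP^*h=O_*(\varepsilon)$. By (1), $h$ is within $O_*(\varepsilon)$ of its average. So (4) yields $\operatorname{tr}R(I-\Pi)\lesssim\varepsilon^2$.

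**Extracting a basis.** The last two constraints imply
$$\|R-\Pi\|_F^2\le2\operatorname{tr}R(I-\Pi)\lesssim\varepsilon^2.$$
Let the columns of $\hat X$ be $r$ leading orthonormal eigenfunctions of $R$. The projection onto their span is a nearest rank-$r$ projection to $R$, so it is within $O_*(\varepsilon)$ of $\Pi$. Write $\Pi\hat X=XM_0$. Then $\|\hat X-XM_0\|\lesssim\varepsilon$ and $M_0^T\Sigma M_0=I+O_*(\varepsilon)$. Now use (2). ∎

Lemma 6.6 controls only an average error. The next lemma shows how to locate accurate nodes, even through a subgraph chosen after seeing the data.

**Lemma 6.7.** Fix a grouped graph with degrees $w_a\gtrsim d$, and fix matrices $T_a\in\mathbb R^{r\times r}$. Put $\hat z_i=T_az_i$ for $i\in a$. Define $t_a=\|T_a-I\|$ on row nodes and $t_a=\|T_a^{-T}-I\|$ on column nodes, the latter being infinite if $T_a$ is singular.

With high probability, the nodes can be labeled typical or atypical so that:

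1. Every node $a$ has at most $4\sqrt p\,w_a$ atypical neighbors.
2. For $0<\eta\lesssim\sqrt\varepsilon$, every typical node of a subgraph $F$ has $t_a\lesssim\eta$, whenever $F$ satisfies all of the following:
   - $|\hat z_i^T\hat z_j-z_i^Tz_j|\le\eta$ on its edges;
   - each cut $(S,F\setminus S)$ has at least $\mu\min(w(S),w(F\setminus S))$ edges, where $w(S)=\sum_{a\in S}w_a$;
   - its nodes with $t_a>\eta$ carry at most half of $w(F)$.

*Proof.* For an edge $e=ij$ from row node $a$ to column node $b$, put $E_e=T_a^TT_b-I$. Its residual is $z_i^TE_ez_j$. Call $e$ *misleading* if $|z_i^TE_ez_j|<\sigma^2\|E_e\|$. Call a node $a$ typical if at most $\sqrt p\,w_a$ of its edges are misleading.

With high probability, at every row node $a$, at most $2pw_a$ edges have $\|E_ez_j\|<\sigma\|E_e\|$. Condition on column vectors with this property. Each other edge is misleading with probability at most $p$. By Markov's inequality, each row node is atypical with probability at most $3\sqrt p$, and these events are now independent. A Chernoff bound proves part 1 at the column nodes. The argument for row nodes is symmetric.

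For part 2, put $\tau=2\eta/\sigma^2$. On an edge of $F$ that is not misleading, $\|E_e\|\le\tau/2$. Moreover,
$$T_a^T-T_b^{-1}=E_eT_b^{-1},\qquad T_b^{-1}=(I+E_e)^{-1}T_a^T.$$
If $\min(t_a,t_b)\le1/2$, then $\|T_b^{-1}\|\le2$, and hence $|t_a-t_b|\le\tau$.

Let $S(t)$ be the set of typical nodes of $F$ with $t_a>t$, and take $\eta\le t\le1/2$. At least $\mu\,w(S(t+\tau))$ edges of $F$ leave $S(t+\tau)$. At most $5\sqrt p\,w(S(t+\tau))$ of them are misleading or end at an atypical node. All the others end in $S(t)\setminus S(t+\tau)$. Since $5\sqrt p=\mu/2$,
$$w(S(t))\ge(1+\mu/2)\,w(S(t+\tau)).$$
Total weight is at most $N^2$. Therefore $S(t)$ is empty at $t=\eta+O(\tau\ell/\mu)\lesssim\eta$, a value below $1/2$. ∎

Uniform accuracy is enough to reach the exact solution.

**Lemma 6.8.** Suppose a grouped graph has gap $\gtrsim1$ and normalized coordinates satisfying (I1)–(I3). Given estimates with error $\lesssim\sqrt\varepsilon$ at every node, one can compute all products $X_aX_b^T$ to accuracy $2^{-t}$ in time $\mathrm{poly}(N,B,t)$.

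*Proof.* **The linearized equations.** For matrices $A_a$ of the same sizes as $X_a$, put
$$J(A)_{ij}=x_i^T(A_aX_b^T+X_aA_b^T)x_j,\qquad\tau=\|J(A)\|+\varepsilon\|A\|.$$
Here $\|J(A)\|$ is the rms over edges, and $\|A\|$ includes both sides. Let $\Phi_a=A_a^TD_a$. Define $h=P\Phi$ on row nodes and $h'=P^*\Phi$ on column nodes.

Average $x_i^\circ J(A)_{ij}(z_j^\circ)^T$ over the edges at a row node $a$. The resulting function has norm $\lesssim\|J(A)\|$, and it equals
$$\operatorname{avg}\,x_i^\circ x_i^TA_az_j(z_j^\circ)^T+\operatorname{avg}\,x_i^\circ x_i^TX_aA_b^Tx_j(x_j^\circ)^TD_b.$$
By (I3) and (I2), respectively, these two terms are $A_a$ and $X_ah_a$, up to $L^2$ errors $O_*(\varepsilon\|A\|)$. Together with the symmetric computation, this gives
$$A=-Xh+O_*(\tau)\ \text{ on rows},\qquad A=-Xh'+O_*(\tau)\ \text{ on columns}.$$

Multiply by $D^T$ and average over neighbors. By (I1),
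$$h'^T=-P^*h+O_*(\tau),\qquad h^T=-Ph'+O_*(\tau).$$
Thus $h=PP^*h+O_*(\tau)$. By (1), there is a constant matrix $Q$ such that $h=Q+O_*(\tau)$ and $h'=-Q^T+O_*(\tau)$.

Suppose also that $\operatorname{avg}_{\rm rows}\hat X_a^TA_a=0$. Then (2) gives $Q=O_*(\tau)$, so $\|A\|\lesssim\tau$. Absorbing the term $\varepsilon\|A\|$ yields
$$\|A\|\lesssim\|J(A)\|.\tag{6}$$

**The iteration.** With averages over row nodes, let
$$M=(\operatorname{avg}\hat X_a^TX_a)^{-1}\operatorname{avg}\hat X_a^T\hat X_a=I+O_*(\sqrt\varepsilon).$$
Replace $X$ by $XM$ on rows and by $XM^{-T}$ on columns. This preserves the products and (6). For a suitable $\rho\lesssim\sqrt\varepsilon$, $X$ now belongs to the known convex set
$$\mathcal C=\Big\{Y:\ \|Y_a-\hat X_a\|_F\le\rho\text{ for all }a,\quad\operatorname{avg}_{\rm rows}\hat X_a^T(Y_a-\hat X_a)=0\Big\}.$$

Start from $\hat X$. Given $Y\in\mathcal C$, choose $Y'\in\mathcal C$ minimizing the rms of
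$$x_i^T(Y'_aY_b^T+Y_aY_b'^T-Y_aY_b^T)x_j-[L_0]_{ij}.$$
With $A=Y-X$ and $A'=Y'-X$, this expression is
$$J(A')_{ij}+x_i^T(A'_aA_b^T+A_aA_b'^T-A_aA_b^T)x_j.$$
Comparison with the feasible choice $A'=0$ gives $\|J(A')\|\lesssim\rho(\|A\|+\|A'\|)$. By (6), $\|A'\|\le\|A\|/2$. Hence $O(t+\ell)$ iterations suffice. ∎

### 6.3 Proof to Theorem 3.2

*Proof.* Call the graph $H$, and assume the conclusion of Lemma 6.3 at all its nodes.

**Step 0: layers and coordinates.** Assign the nodes independently and uniformly to three layers, inducing graphs $H_1,H_2,H_3$. With high probability, each node has $(1+O_*(\varepsilon))d_a/3$ neighbors in each layer. Counting edges between layers shows that the three induced graphs have equal volumes up to factors $1+O_*(\varepsilon)$.

Each $H_t$ also has gap at least $\lambda$. Indeed, let $\chi$ be three times the indicator of its layer. Lemma 6.2 gives
$$P^*\chi P=P^*P+O_*(\varepsilon),\qquad P\chi P^*=PP^*+O_*(\varepsilon).$$
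Applying these in turn, the squared singular values of $\chi^{1/2}P\chi^{1/2}$ are within $O_*(\varepsilon)$ of those of $P$. That operator is the normalized adjacency operator of $H_t$, up to diagonal factors $1+O_*(\varepsilon)$.

Fix such layers, which are independent of the data. Let $V_t$ be the set of vertices incident with an edge of $H_t$.

In each group, consider the members whose edge leads to layer 1. Choose coordinates in which the average of $x_ix_i^T$ over these members lies between $I/2$ and $2I$, using only their linear dependencies. Extend the coordinates linearly to the other members. Lemma 6.3, applied to rank-one matrices, shows that the coordinates are normalized. No group matrix $X_a$ depends on a vector in $V_2\cup V_3$.

**Step 1: accuracy on average.** Apply Lemmas 6.5 and 6.6 to $H_1$. The resulting $M_0$ depends only on the vectors in $V_1$. For the analysis, multiply all row estimates by $M_0^{-1}$ and all column estimates by $M_0^T$. This preserves products and changes norms and thresholds only by factors $\lesssim1$. We may thus argue as if $M_0=I$.

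Regress each column node of layer 1 on its edges in $H_1$. Set the result to zero if it is not unique or exceeds a suitable bound $O_*(1)$ on the true matrix. Its error is then $\lesssim$ the rms error of its neighbors. When that rms error is small, this follows from Lemma 6.4, and otherwise it follows from the bound. Both sides of layer 1 now have $L^2$ error $\lesssim\varepsilon$.

**Step 2: uniform accuracy.** Regress each node of layer 2 on its edges to layer 1, using zero if the solution is not unique. The estimates have the form $\hat z_i=T_az_i$, where $T_a=0$ in the nonunique case and otherwise
$$T_a=\Big(\sum_j\hat z_j\hat z_j^T\Big)^{-1}\sum_j\hat z_jz_j^T\quad\text{for a singleton},\qquad T_a=\hat X_a^TX_a^{-T}\quad\text{for a group}.$$
These matrices depend only on vectors outside $V_2\cup V_3$. Conditional on those vectors, Lemma 6.7 applies to $H_2$.

By Markov's inequality, the nodes whose layer-1 neighbors have rms error above $\sqrt\varepsilon$ carry an $O_*(\varepsilon)$ fraction of $\operatorname{vol}(H_2)$. Every other node has $t_a\lesssim\sqrt\varepsilon$, by the displayed formulas and Lemmas 6.3 and 6.4. Choose $\eta\lesssim\sqrt\varepsilon$ to bound both these $t_a$ and the residuals on edges between such nodes.

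Delete the edges of $H_2$ with residual above $\eta$ in absolute value. Then apply Lemma 6.1(1), with $\beta=\gamma$ and with the degrees of $H_2$ as weights $w_a$. At most $2\gamma\operatorname{vol}(H_2)$ edges are deleted in total. By Lemma 6.1(2), one component $F$ contains all but an $8\gamma/\lambda$ fraction of the volume.

The gap of $F$ is at least $\gamma^2/(32\ell^2)$, and its degrees are at least $\gamma w_a/2$. Cheeger's inequality therefore gives the cut condition of Lemma 6.7. So every typical node of $F$ has error $\lesssim\sqrt\varepsilon$.

Any other node of $F$ has at least $(\gamma/2-4\sqrt p)w_a\ge8pd_a$ edges in $F$ to typical nodes, all with residual at most $\eta$. By Lemma 6.4, its error is also $\lesssim\sqrt\varepsilon$. Thus *every* node of $F$ is accurate.

**Step 3: exactness.** Discard the nodes of layer 3 that have more than half of their layer-2 neighbors outside $F$. Counting these edges shows that the discarded nodes carry at most a $20\gamma/\lambda$ fraction of $\operatorname{vol}(H_3)$.

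Apply Lemma 6.1(1) to the remainder, with $\beta=\gamma$ and the degrees of $H_3$ as weights. In total at most $(21\gamma/\lambda)\operatorname{vol}(H_3)$ edges are lost. Since $84\gamma/\lambda^2<1/2$, one component $H'$ contains more than half of $\operatorname{vol}(H_3)$. Its nodes therefore carry at least $1/7$ of $\operatorname{vol}(H)$. It has gap $\gtrsim1$ and minimum degree $\gtrsim d$.

The choice of $H'$ used no vector in $V_3$, so Lemma 6.5 applies to it conditionally on the other vectors. Regress its nodes on their edges to $F$. Lemma 6.4 gives error $\lesssim\sqrt\varepsilon$ at every node, and Lemma 6.8 applies.

The entries of $L_0$ are multiples of $4^{-B}$. Rounding therefore gives the exact submatrix on all vertices belonging to nodes of $H'$. This submatrix has rank $r$, by (2) and its column version. An exact rank factorization solves these vertices.

**Step 4: extension.** While some unsolved node has at least $8pd_a$ edges to solved nodes, solve it exactly by regression. Let $S$ be the set of nodes remaining at the end. At most $8p\operatorname{vol}(S)$ edges leave $S$. By Cheeger's inequality, at least
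$$\lambda\min\big(\operatorname{vol}(S),\operatorname{vol}(H)/7\big)\ge\lambda\operatorname{vol}(S)/7$$
edges leave it. Hence $S$ is empty.

**Probability and running time.** A union bound over $O(N)$ events gives the stated probability. All the optimization problems are convex, bounded and of polynomial size. We solve them by a deterministic method, with errors $2^{-\mathrm{poly}(N,B)}$ in the constraints and objective. These errors are absorbed in the estimates above, and determinism preserves the independence claims. The remaining computations are linear algebra and graph operations. ∎

### 6.4 Proof to Theorem 3.1

*Proof.* Put $s=(128d)^2$. It suffices to prove the claim for $k=(128s)^2$, which is at most a fixed power of $\kappa$.

**Reduction to a $k$-connected graph.** Recursively split $\Omega$ along separators with fewer than $k$ vertices, keeping the separator in both pieces. Discard pieces with at most $k$ vertices. Every $k$-connected subgraph survives inside one piece. The sum of $(\text{size}-k+1)$ over retained pieces never increases, and each split produces smaller pieces. The process thus takes polynomial time and leaves at most $N$ pieces, each $k$-connected. We treat each separately.

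**Bodies.** Maintain a partition of the vertices into *free* vertices and *bodies*, which are solved sets of size at least $s$. Initially all vertices are free. Apply the following rules whenever possible.

1. A free vertex with at least $d$ neighbors in a body joins that body.
2. Two bodies joined by a matching of $2d$ edges merge.

In rule 1, the vector of the new vertex satisfies a linear system. In rule 2, at least $d$ matching edges go from rows of one body to columns of the other, and they give a linear system for the relative gauge. With high probability, Lemma 6.3 makes each solution unique.

Suppose neither rule applies and there is more than one part. Let there be $n_f$ free vertices and $n_b$ bodies, and put $u=\max(n_f,n_b)$. We select edges, called *proposals*, as follows.

*Case I: $n_f\ge n_b$.* Put $q=k$. Each free vertex proposes $q$ of its edges.

*Case II: $n_b>n_f$.* Here $n_b\ge2$. Put $q=s$. Each body proposes a matching of $q$ edges to its complement. Such a matching exists by König's theorem. Otherwise fewer than $s$ vertices would cover all edges between two sets of size at least $s$, and would disconnect the graph.

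In both cases there are $qu$ proposals. Transposing if necessary, at least half go from a proposing row to a column, and we keep only those. The row nodes are the proposing free rows in Case I. In Case II they are the proposing rows grouped by body, and each such row lies on exactly one proposal. There are at most $u$ row nodes.

**A dense grouped graph.** Call a column *single* if it is free or receives more than $\sqrt q$ proposals. There are at most $(1+\sqrt q)u$ single columns.

If at least $qu/4$ proposals end at single columns, keep these and make those columns singletons. This is a grouped graph on at most $2\sqrt q\,u$ nodes, with average degree at least $\sqrt q/4$.

Otherwise at least $qu/4$ proposals end at the other columns, which we group by body. Greedily select proposals that use each column and each pair of nodes at most once. Since rules 1 and 2 do not apply, each selection uses up at most $\sqrt q+2d\le2\sqrt q$ proposals. We obtain at least $\sqrt q\,u/8$ edges on at most $2u$ nodes.

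Either way, we have a grouped graph of average degree $\bar d\ge\sqrt q/8$. Apply Lemma 6.1(1) with $w_a=d_a+\bar d$ and $\beta=1/8$. At most half the edges are deleted. Some component $H$ therefore has gap at least $2^{-11}\ell^{-2}$ and minimum degree at least $\sqrt q/128\ge d$. Solve it by Theorem 3.2.

**Progress.** In Case I, $H$ has at least $\sqrt k/128=s$ row nodes. They are free vertices, and we make them a new body.

In Case II, the row nodes of $H$ lie in at least two different bodies, and the vectors in each row node span $\mathbb R^r$. Comparing these vectors in the gauge of their body and in the gauge of $H$ determines the change of gauge. We merge these bodies.

Every operation reduces the number of parts, so at most $N$ operations solve the piece. The sequence of partitions and grouped graphs depends only on $\Omega$. Thus Lemma 6.3 and Theorem 3.2 are applied only to fixed sets, and a union bound over at most $N^2$ operations gives failure probability at most $N^{-10}$.

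Finally, store each body in the gauge in which $r$ independent vectors from one of its sides are the standard basis. By Cramer's rule, all stored numbers have $\mathrm{poly}(N,B)$ bits. ∎

### 6.5 Proofs to the Corollaries

*Proof of Corollary 3.1.* A unit vector $\theta$ has a coordinate of magnitude at least $r^{-1/2}$. Conditioning on the other coordinates of the perturbation gives
$$\Pr(|\theta^Tz_i|<t)\le\frac{2t\sqrt r\,2^B+1}{2\delta2^B}\le\frac{t\sqrt r}{\delta}+\frac p2.$$
Take $t=p\delta/(2\sqrt r)$, and note that $\|z_i\|\le2\sqrt r$. After division by a power of two in $[2\sqrt r,4\sqrt r)$, the vectors are $\sigma$-spread with $\sigma=p\delta/(8r)$. Apply Theorem 3.1. ∎

*Proof of Corollary 3.2.* Mader's theorem states that a graph of average degree at least $4k$ contains a $(k+1)$-connected subgraph [20, Theorem 1.4.3]. Hence, in any graph on $N$ vertices, fewer than $2kN$ edges lie in no $(k+1)$-connected subgraph.

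Form the graph of all $T+1$ draws. Call a draw *bad* if it occurs only once and is such an edge. By exchangeability, the last draw is bad with probability at most $2kN/(T+1)$.

If it is not bad, either it was already observed or its endpoints lie in a $k$-connected subgraph of the first $T$ draws. This is because deleting one edge lowers connectivity by at most one. Theorem 3.1 completes the proof. ∎
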